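\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\ad}{\operatorname{ad}}
\begin{document}

\title{LSU factorization without commutativity:\\
an asymptotically sharp degree bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LSU factorization writes a matrix over a commutative domain as $A=LSU$, with minors of $A$ in the triangular factors. For an $n\times n$ polynomial matrix of degree $d$ these factors have degree at most $nd$, whatever the number of variables. We find the bound that replaces $nd$ over any noncommutative algebra of Lie type with $g$ generators in characteristic zero. Weyl algebras and enveloping algebras of finite-dimensional nonabelian Lie algebras are examples. Triangular factors of degree at most $gnd$ always exist. We prove that, for a fixed algebra and $n\to\infty$, a generic matrix requires degree $(g-o(1))nd$. This holds uniformly in $d\ge1$ and for every order of the rows and columns. The same bounds hold for the least degree of a nonzero solution of $n-1$ homogeneous linear equations in $n$ unknowns. Thus, for these algebras, the classical dimension count is asymptotically the best possible substitute for Cramer's rule.
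\end{abstract}

\section{Introduction}

Gaussian elimination over a ring creates fractions, and exact computation depends on clearing them economically. Over a commutative domain this is done with minors \cite{Bar}. The LSU factorization of Malaschonok \cite{LSU}, which extends his LEU factorization \cite{LEU}, has the form $A=LSU$. The triangular factors $L$ and $U$ are made of minors of $A$, and all denominators are collected in a weighted permutation matrix $S$. For a polynomial matrix of degree $d$, the $k$-th pivot therefore contributes entries of degree at most $kd$.

Systems of linear differential and difference equations lead to matrices over noncommutative domains. Minors are not available there, but the factorization still makes sense. It is natural to ask how much of the bound $kd$ survives. The most favorable case seems to be that of algebras of Lie type, whose generators commute up to terms of degree at most one.

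We answer this question in characteristic zero. If such an algebra has $g$ generators, then degree $gkd$ is always sufficient. Our main result is that the factor $g$ cannot be lowered, as $k\to\infty$, unless the algebra is commutative. This is true already for $d=1$, and no permutation of rows and columns helps. One nonzero commutator is enough to make every generator count, including the central ones.

The proof uses reduction modulo a large prime $p$. The algebra then acquires a large center and a quotient that contains the $p\times p$ matrices, so one unknown carries $p$ independent components. We take a long system with central coefficients and add $p-1$ equations that feed its output in one component into its input in the next. The system is written down once, but its growth of degrees accumulates $p$ times. Sections IV and V carry out this construction, Sections VI and VII give the bounds for the factors, and Section VIII contains examples.

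The upper bound rests on a classical comparison of dimensions. Bounds of this kind underlie the complexity theory of $D$-modules \cite{Gri,CG}. In particular, Chistov and Grigoriev \cite[Lemmas 4 and 6]{CG} obtain degree $(2m+3)kd$ for kernel vectors and trapezoidal forms over the homogenized $m$-th Weyl algebra, for which our $g$ is $2m$. Tight bounds are known for common multiples and related constructions with ordinary differential operators \cite{BCLS,Gai}. We know of no earlier lower bound for our problem that grows with the number of generators.

Several of our tools are also classical. The central $p$-polynomials are due to Jacobson \cite{Jac}, and reduction of Weyl algebras modulo $p$ is a familiar technique (see, for example, \cite{BK}). The commutative part of our system is a sparse variant of the matrices of Schwarzenberger \cite{Sch}, written by evaluation and interpolation. We lower the degree of its coefficients by Higman's linearization \cite{Hig}.

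\section{Initial statement of the problem}

\begin{definition}
An associative algebra $R$ with identity over a field $K$ is of {\bf Lie type} with generators $x_1,\dots,x_g$ if the monomials $x^\alpha=x_1^{\alpha_1}\cdots x_g^{\alpha_g}$ form a basis of $R$ and
\begin{equation}\label{rel}
x_ix_j-x_jx_i=c_{ij}^0+\sum_{l=1}^g c_{ij}^l x_l,\qquad c_{ij}^l\in K.
\end{equation}
\end{definition}

These algebras were studied in \cite{Sri}. They include polynomial rings, the Weyl algebras $K\langle x_1,\dots,x_m,\partial_1,\dots,\partial_m\rangle$, the algebra of recurrence operators with $Tx=(x+1)T$, and the enveloping algebra of any $g$-dimensional Lie algebra. Each of them is a Noetherian domain. Hence it has a skew field of quotients $F$, in which finitely many elements have a common denominator on either side.

The degree of an element of $R$ is its total degree in the basis $x^\alpha$. The degree of a vector or a matrix is the largest degree of its entries.

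\begin{definition}
An {\bf LSU factorization} of $A\in R^{n\times n}$ is an equality $A=LSU$ in which $L,U\in R^{n\times n}$ are lower and upper triangular with nonzero diagonal entries, and $S\in F^{n\times n}$ has at most one nonzero entry in each row and column.
\end{definition}

We put no restriction on the nonzero entries of $S$, so our lower bounds cover every normalization of the factors. Let $\delta_R(n,d)$ be the least $D$ such that each $A\in R^{n\times n}$ of degree at most $d$ has an LSU factorization with $\deg L\le D$ and $\deg U\le D$. If $R$ is commutative, then $\delta_R(n,d)\le nd$ by \cite{LSU}. Our goal is the following theorem.

\begin{theorem}\label{main}
Let $R$ be a noncommutative algebra of Lie type with $g$ generators over a field of characteristic zero. For each $\varepsilon\in(0,1)$ there is a constant $C=C(R,\varepsilon)$ such that
$$
(g-\varepsilon)(n-C)d\ \le\ \delta_R(n,d)\ \le\ gnd
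$$
for all $n,d\ge1$.
\end{theorem}

\section{Preliminaries}

In this section $R$ is any algebra of Lie type. The opposite algebra is again of Lie type, so each statement about columns has a counterpart for rows.

\subsection{Leading forms and generic matrices}

Let $y$ be a nonzero element, vector or matrix over $R$. Its {\bf leading form} $y^\circ$ is obtained by keeping the monomials of degree $\deg y$ and reading them in the commutative ring $K[x_1,\dots,x_g]$. By (\ref{rel}), reordering a product of generators changes only the terms of lower degree. This gives the following property.

\begin{property}\label{lead}
If $B^\circ y^\circ\ne0$, then $\deg By=\deg B+\deg y$ and $(By)^\circ=B^\circ y^\circ$. In particular, $By=0$ implies $B^\circ y^\circ=0$.
\end{property}

\begin{definition}
A statement holds for a {\bf generic} matrix of given size and of degree at most $d$ if it holds outside the zero set of a nonzero polynomial over $K$ in the coefficients of the entries.
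\end{definition}

Finitely many such statements hold simultaneously for a generic matrix. In characteristic zero they hold, in particular, for some matrices with integer coefficients.

\subsection{Solutions of small degree}

We recall the dimension count.

\begin{theorem}\label{count}
Let $B\in R^{(k-1)\times k}$ and $\deg B\le d$, where $k,d\ge1$. Then $By=0$ has a nonzero solution $y\in R^k$ with $\deg y\le(gk-1)d$.
\end{theorem}
{\bf Proof.}
The elements of degree at most $D$ form a space of dimension $N(D)=\binom{D+g}{g}$. For $D=(gk-1)d$ we have
$$
\frac{N(D)}{N(D+d)}=\prod_{i=1}^g\Big(1-\frac{d}{gkd+i}\Big)>1-\frac1k .
$$
So $kN(D)>(k-1)N(D+d)$, and the $K$-linear map $y\mapsto By$ is not injective on vectors of degree at most $D$.
$\square$

\subsection{Absence of denominators}

\begin{theorem}\label{denom}
Let $B\in R^{n\times k}$, and let $B^\circ$ have two coprime nonzero minors of order $k$. If $y\in F^k$ and $By\in R^n$, then $y\in R^k$.
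\end{theorem}
{\bf Proof.}
Suppose that $y\notin R^k$. Fix a nonzero $c\in R$ with $z=yc\in R^k$. Subtracting a vector of $R^k$ from $y$ preserves all these assumptions, and we do it so that $\deg z$ is least.

We have $z\ne0$ and $Bz=(By)c$. Since $B^\circ$ has rank $k$, Property~\ref{lead} gives $B^\circ z^\circ=(By)^\circ c^\circ$. By Cramer's rule, $c^\circ$ divides $\Delta z^\circ$ for every minor $\Delta$ of order $k$ of $B^\circ$. Two of these minors are coprime, so $z^\circ=b^\circ c^\circ$ for some $b\in R^k$. Then $(y-b)c=z-bc$ has smaller degree than $z$, a contradiction.
$\square$

\subsection{Remainders modulo a sparse polynomial}

Let $s,w_1,\dots,w_g$ be commuting variables over a field $\Bbbk$. For an integer $p\ge g$ put $t_i=\lfloor ip/g\rfloor$, $\mu=\lceil p/g\rceil$ and
\begin{equation}\label{f}
f=s^p+w_gs^{t_{g-1}}+\dots+w_2s^{t_1}+w_1 .
\end{equation}
We write $\deg_w$ for the total degree in $w_1,\dots,w_g$.

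\begin{theorem}\label{sparse}
Let $u,v\in\Bbbk[s,w]$ have degree less than $p$ in $s$. If $u\ne0$ and $v\equiv s^Nu\pmod f$, then $\deg_w v>(N-p)/\mu$.
\end{theorem}
{\bf Proof.}
Consider Horner's scheme for $f$:
$$
\theta_g=1,\qquad \theta_{i-1}=w_i+\theta_i s^{t_i-t_{i-1}},\qquad \theta_0=f .
$$
It is an invertible change of variables, since $w_i=\theta_{i-1}-\theta_is^{t_i-t_{i-1}}$. So $\Bbbk[s,w]/(f)$ is the polynomial ring $\Bbbk[s,\theta_1,\dots,\theta_{g-1}]$. In this ring each $w_i$ has degree at most $\mu$ in $s$. Hence the image of $v$ has degree less than $\mu\deg_wv+p$ in $s$.

The image of $u$ is nonzero, because $f$ is monic of degree $p$ in $s$. Therefore the image of $v$ is a nonzero multiple of $s^N$, and $N<\mu\deg_wv+p$.
$\square$

\section{Statement of the problem}

\subsection{General statement of the problem}

We will deduce the lower bound of Theorem~\ref{main} from a statement about linear systems, which says that Theorem~\ref{count} is asymptotically sharp.

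\begin{theorem}\label{kernel}
Let $R$ be a noncommutative algebra of Lie type with $g$ generators over a field of characteristic zero, and let $\varepsilon\in(0,1)$. There is a constant $C\ge1$ with the following property. For all $k,d\ge1$ and a generic $B\in R^{(k-1)\times k}$ of degree at most $d$, every nonzero solution $y\in R^k$ of $By=0$ satisfies
\begin{equation}\label{low}
\deg y\ge(g-\varepsilon)(k-C)d .
\end{equation}
\end{theorem}

The proof takes the rest of this section and the next one. Throughout it, $R$ is as in the theorem.

\subsection{Reduction modulo a prime}

Let $\mathcal O\subset K$ be the ring generated by the constants $c_{ij}^l$ of (\ref{rel}) and by the inverse of one of them that is nonzero. The $\mathcal O$-span of the monomials $x^\alpha$ is a subring of $R$. Given a homomorphism from $\mathcal O$ to a field $\Omega$, we extend scalars and get an algebra $R_\Omega$ of Lie type over $\Omega$. It is noncommutative, since the inverted constant stays nonzero.

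The ring $\mathcal O$ is finitely generated. By the Nullstellensatz it has a homomorphism to a number field. Hence it has a homomorphism to $\overline{\mathbb F}_p$ for all sufficiently large primes $p$.

\begin{property}\label{lift}
Fix $k$, $d$ and $C$. If (\ref{low}) holds for all nonzero solutions of one $(k-1)\times k$ system of degree at most $d$ over some $R_\Omega$, then it holds for a generic system over $R$.
\end{property}
{\bf Proof.}
Restrict the map $y\mapsto By$ to the vectors of degree less than the right side of (\ref{low}). In the monomial bases, the entries of its matrix are polynomials over $\mathcal O$ in the coefficients of $B$. The map is injective for the given system over $\Omega$. So a minor whose order equals the number of columns is a nonzero polynomial over $\mathcal O\subset K$. The map is injective wherever this minor does not vanish.
$\square$

It remains to construct one system in characteristic $p$.

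\section{Construction of an extremal system}

Fix a prime $p\ge g$ and a homomorphism $\mathcal O\to\Bbbk=\overline{\mathbb F}_p$. We take $p$ so large that
\begin{equation}\label{p}
\frac{p}{\mu\kappa}\ge g-\varepsilon,\quad\hbox{where }\ \mu=\Big\lceil\frac pg\Big\rceil,\ \ \kappa=\frac{p+1}{p-1}.
\end{equation}

We write $(\ad x)y=[x,y]=xy-yx$. Two standard facts hold in every associative algebra of characteristic $p$ \cite[Ch.~V, \S7]{Jac}. First, $\ad(x^p)=(\ad x)^p$. Second, $(x+y)^p-x^p-y^p$ is a linear combination of iterated commutators of $x$ and $y$ (Jacobson's formula).

\subsection{Central elements and matrix units}

The maps $\ad x_i$ preserve the space $H_0\subset R_\Bbbk$ spanned by $1,x_1,\dots,x_g$. Their matrices on $H_0$ have entries in a finite field. So there are powers $q>q'\ge1$ of $p$ with $(\ad x_i)^q=(\ad x_i)^{q'}$ on $H_0$ for all $i$. For any $\chi\in\Bbbk^g$ the elements
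$$
z_i=x_i^q-x_i^{q'}-\chi_i
$$
are then central.

The products $z^\beta x^\alpha$ with $0\le\alpha_i<q$ have leading forms $x^{q\beta+\alpha}$, and every monomial occurs exactly once. So these products form a basis of $R_\Bbbk$, and the degree of an element is the largest $q|\beta|+|\alpha|$ in its expansion. In particular, $R_\Bbbk$ is free of rank $q^g$ over the polynomial ring $\Bbbk[z]$. Put
$$
\Lambda=R_\Bbbk/(z_1,\dots,z_g).
$$

\begin{property}\label{units}
For a suitable $\chi$ the algebra $\Lambda$ contains elements $E_{ij}$, $1\le i,j\le p$, that multiply as matrix units and satisfy $E_{11}+\dots+E_{pp}=1$.
\end{property}
{\bf Proof.}
Since $R_\Bbbk$ is noncommutative, some $x\in H_0$ has $\ad x\ne0$ on $H_0$. This map either has a nonzero eigenvalue $\lambda$ or is nilpotent. Accordingly, there is a nonzero $c\in H_0$ such that either $[x,c]=\lambda c$, or $[x,c]=0$ and $c=[x,y]$ for some $y\in H_0$.

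Left multiplication by $c$ is injective on $R_\Bbbk$. So its determinant over $\Bbbk[z]$ is a nonzero polynomial in the elements $x_i^q-x_i^{q'}$. Choose $\chi$ outside the zero set of this polynomial. Then $c$ is invertible in $\Lambda$, and in the two cases we have
$$
1=[\lambda^{-1}xc^{-1},c]\qquad\hbox{or}\qquad 1=[x,yc^{-1}].
$$
Taking traces, we see that $p$ divides the dimension of every simple $\Lambda$-module.

Thus the quotient of $\Lambda$ by its radical is a product of matrix algebras over $\Bbbk$ whose orders are multiples of $p$. Such a product contains the required elements. By Wedderburn's principal theorem \cite[Ch.~11]{Pie}, a finite-dimensional algebra over an algebraically closed field contains a copy of this quotient as a subalgebra with the same identity.
$\square$

We fix this $\chi$. We use the same letters $E_{ij}$ for the representatives in $R_\Bbbk$ that are combinations of the $x^\alpha$ with all $\alpha_i<q$. None of the choices so far depends on $k$ or $d$.

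\subsection{The system and its solutions}

Let $\tau$ be an indeterminate and let $\Omega$ be the algebraic closure of $\Bbbk(\tau)$. Let $Q$ be the power of $p$ with
\begin{equation}\label{Q}
qd\le Q<pqd .
\end{equation}
Define the central elements
$$
\zeta_i=z_i/\tau,\qquad w_i=\zeta_i^{Q/q},
$$
and let $f(s)$ be the polynomial (\ref{f}) with these coefficients.

Let $a\ge1$ be an integer. Our unknowns are the $a+2p$ coefficients of three polynomials in the central variable $s$:
$$
u=\sum_{i=1}^pu_is^{i-1},\quad v=\sum_{i=1}^pv_is^{i-1},\quad h=\sum_{i=1}^ah_is^{i-1}.
$$
Choose a set $\Gamma\subset\Bbbk$ of $a+p$ points. We impose the $a+2p-1$ equations
\begin{equation}\label{sys1}
v(\gamma)-\gamma^au(\gamma)=f(\gamma)h(\gamma),\qquad\gamma\in\Gamma,
\end{equation}
\begin{equation}\label{sys2}
\sum_{i=1}^p\big(E_{i,j+1}u_i-E_{ij}v_i\big)=0,\qquad 1\le j<p .
\end{equation}

\begin{property}\label{big}
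Every nonzero solution of (\ref{sys1}), (\ref{sys2}) over $R_\Omega$ has degree greater than $Qp(a-1)/\mu$.
\end{property}
{\bf Proof.}
The system is defined over $\Bbbk(\tau)$. Expanding a solution in a basis of $\Omega$ over $\Bbbk(\tau)$, we may assume that it is defined over $\Bbbk(\tau)$ too. Let $D$ be its degree. Both sides of (\ref{sys1}) are values of polynomials of degree less than $a+p$ in $s$, so
\begin{equation}\label{ident}
v-s^au=fh .
\end{equation}

We first pass to $\Lambda$. Let $\mathcal R$ be the $\Bbbk[\tau]$-span of the basis $\zeta^\beta x^\alpha$, $0\le\alpha_i<q$. A product $x^\alpha x^{\alpha'}$ is a combination of the monomials $x^{\alpha''}$, $0\le\alpha_i''<q$, with coefficients that are polynomials in $z=\tau\zeta$. Hence $\mathcal R$ is a ring and
$$
\mathcal R/\tau\mathcal R=\Lambda[\zeta_1,\dots,\zeta_g].
$$
All coefficients of our equations lie in $\mathcal R$. Multiply the solution by an element of $\Bbbk(\tau)$ so that it lies in $\mathcal R$ and is nonzero modulo $\tau$. Its residue is a nonzero solution of (\ref{sys2}) and (\ref{ident}) over $\Lambda[\zeta]$, of total degree at most $D/q$ in $\zeta$. From now on $u,v,h$ denote this residue.

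Next we split the solution into components. Put $u^{(j)}=E_{1j}u$, $v^{(j)}=E_{1j}v$, $h^{(j)}=E_{1j}h$. Multiplying (\ref{sys2}) on the left by $E_{1i}$ gives $E_{1,j+1}u_i=E_{1j}v_i$ for each $i$. Since $f$ is central, we obtain
\begin{equation}\label{chain}
\begin{aligned}
u^{(j+1)}&=v^{(j)}&&(1\le j<p),\\
v^{(j)}-s^au^{(j)}&=fh^{(j)}&&(1\le j\le p).
\end{aligned}
\end{equation}
If $u^{(j)}=0$, then $v^{(j)}=h^{(j)}=0$, because $f$ is monic of degree $p$ in $s$ and $v^{(j)}$ has smaller degree. So $u^{(1)}=0$ would force all components to vanish. This is impossible, as $u=\sum_jE_{j1}u^{(j)}$, and similarly for $v$ and $h$. Hence (\ref{chain}) gives
$$
u^{(1)}\ne0,\qquad v^{(p)}\equiv s^{pa}u^{(1)}\pmod f .
$$

The ring $\Lambda[\zeta]$ is free over $\Bbbk[w]$, with basis $\zeta^\beta x^\alpha$, where $\beta_i<Q/q$ and $\alpha_i<q$. Choose a coordinate in which $u^{(1)}$ is nonzero. By Theorem~\ref{sparse}, the same coordinate of $v^{(p)}$ has degree greater than $p(a-1)/\mu$ in $w$. Therefore
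$$
\frac Dq\ \ge\ \deg_\zeta v^{(p)}\ >\ \frac Qq\cdot\frac{p(a-1)}{\mu}. \qquad\square
$$

\subsection{Lowering the degree of the coefficients}

The coefficients $f(\gamma)$ have degree up to $Q$, and we need degree at most $d$. Treating the $g$ powers $x_i^Q$ in $f(\gamma)$ separately would lose the factor $g$ that we want to gain. The next property avoids this loss. Let $H_j\subset R_\Omega$ be the $\Omega$-span of $1$ and of all $x_i^{p^l}$ with $0\le l\le j$.

\begin{property}\label{frob}
Every element of $H_j$ can be written as $\eta_0+\eta_1^p+\dots+\eta_j^{p^j}$ with $\eta_0,\dots,\eta_j\in H_0$.
\end{property}
{\bf Proof.}
The identity $\ad(x^p)=(\ad x)^p$ gives first $[H_j,H_0]\subset H_0$ and then $[H_j,H_j]\subset H_0$. By Jacobson's formula, the $p$-th power map on $H_j$ is additive modulo $H_0$. In particular, it sends $H_j$ into $H_{j+1}$. By induction on $j\ge1$,
$$
\Big(\sum_ic_ix_i\Big)^{p^j}\equiv\sum_ic_i^{p^j}x_i^{p^j}\pmod{H_{j-1}}
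$$
for $c_i\in\Omega$. The field $\Omega$ is algebraically closed. So every element of $H_j$ is the sum of some $\eta_j^{p^j}$ and an element of $H_{j-1}$.
$\square$

Consider a term $b_1b_2\cdots b_l\,\varphi$ of an equation, where $\deg b_i\le d$ and $\varphi$ is an $\Omega$-linear combination of the unknowns. If $l>1$, we replace it by $b_1y_1$, adding $l-1$ new unknowns and $l-1$ new equations
$$
y_1=b_2y_2,\quad\dots,\quad y_{l-1}=b_l\varphi .
$$
The new unknowns are determined by the old ones. Hence a nonzero solution of the new system contains a nonzero solution of the old one, and Property~\ref{big} remains true.

Let $Q=p^e$. Each $w_i$ lies in $H_e$, and so does each $f(\gamma)$. We expand $f(\gamma)$ by Property~\ref{frob}. The term $\eta_j^{p^j}h(\gamma)$ needs $\lceil p^j/d\rceil-1<p^j/d$ new unknowns. So one equation (\ref{sys1}) needs fewer than $\frac p{p-1}\cdot\frac Qd$ of them.

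The equations (\ref{sys2}) have fewer than $2p^2$ coefficients. Each is a combination of at most $q^g$ monomials of degree less than $gq$. Together they need at most $2gp^2q^{g+1}$ new unknowns.

By (\ref{Q}) we have $p\le Q/d<pq$. So the total number of unknowns is at most
\begin{multline}\label{size}
a+2p+(a+p)\frac{p}{p-1}\cdot\frac Qd+2gp^2q^{g+1}\\
\le\ \kappa\,\frac{aQ}{d}+C_1,
\end{multline}
where $C_1=2p+2p^2q+2gp^2q^{g+1}$. There is still one equation fewer than there are unknowns, and all coefficients now have degree at most $d$.

\subsection{Choice of the parameters}

Put $C=C_1+2\kappa pq$. This constant depends only on $R$ and $\varepsilon$. For $k\le C$ the inequality (\ref{low}) is trivial. For $k>C$ take
$$
a=\Big\lfloor\frac{(k-C_1)d}{\kappa Q}\Big\rfloor\ \ge\ 2 .
$$
By (\ref{size}) our system has at most $k$ unknowns. We bring their number to $k$ by adding unknowns $y'$, each with the equation $y'=0$. By (\ref{Q}),
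$$
Q(a-1)>\frac{(k-C_1)d}{\kappa}-2Q>\frac{(k-C)d}{\kappa}.
$$
Now Property~\ref{big} and (\ref{p}) give (\ref{low}) for this system over $R_\Omega$. Property~\ref{lift} completes the proof of Theorem~\ref{kernel}.
$\square$

\section{Algorithm of LSU factorization}

In this section $R$ is any algebra of Lie type, over any field. The algorithm combines Wedderburn's rank reduction \cite{Wed} with Theorem~\ref{count}.

\medskip\noindent
{\bf Input:} a matrix $A\in R^{n\times n}$ with $\deg A\le d$, $d\ge1$.

\noindent
{\bf Output:} matrices $L,S,U$ and $P$.

\medskip\noindent
{\bf (1)} Put $A_0=A$. While $A_{k-1}\ne0$, let $i_k$ be its first nonzero row and $j_k$ the first nonzero position in that row. Denote this entry by $\pi_k$, its column by $c_k$ and its row by $\rho_k$. Put
$$
A_k=A_{k-1}-c_k\pi_k^{-1}\rho_k .
$$
Let $r$ be the number of steps.

\medskip\noindent
{\bf (2)} For $k=1,\dots,r$ use Theorem~\ref{count} to find two nonzero vectors over $R$ of degree at most $(gk-1)d$:

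a column $W_k$, supported on $j_1,\dots,j_k$, such that $AW_k$ vanishes at $i_1,\dots,i_{k-1}$;

a row $M_k$, supported on $i_1,\dots,i_k$, such that $M_kA$ vanishes at $j_1,\dots,j_{k-1}$.

\noindent
Put $\sigma_k=M_kAW_k$.

\medskip\noindent
{\bf (3)} Start from $L=U=\mathbf I$ and $S=0$. For each $k$ replace column $i_k$ of $L$ by $AW_k$, row $j_k$ of $U$ by $M_kA$, and entry $(i_k,j_k)$ of $S$ by $\sigma_k^{-1}$. Put $P=\sum_kW_k\sigma_k^{-1}M_k$.

\begin{theorem}\label{alg}
The algorithm returns an LSU factorization of $A$ and a pseudoinverse matrix: $APA=A$, $PAP=P$. The column of $L$ and the row of $U$ that belong to the $k$-th pivot have degree at most $gkd$, and $\sigma_k\in R$ has degree less than $2gkd$.
\end{theorem}
{\bf Proof.}
The rows $i_1,\dots,i_k$ and the columns $j_1,\dots,j_k$ of $A_k$ are zero. So step (1) stops, and $A=\sum_kc_k\pi_k^{-1}\rho_k$.

The column $c_l$ vanishes at $i_1,\dots,i_{l-1}$ but not at $i_l$. Column $j_l$ of $A$ is $c_l$ plus a right linear combination of $c_1,\dots,c_{l-1}$. Hence $AW_k$ is a nontrivial combination of $c_1,\dots,c_k$. Its prescribed zeros force $AW_k=c_k\beta_k$, where $\beta_k\ne0$ is coordinate $j_k$ of $W_k$. In the same way $M_kA=\alpha_k\rho_k$ with $\alpha_k\ne0$. Then $\sigma_k=\alpha_k\rho_kW_k=\alpha_k\pi_k\beta_k\ne0$ and
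$$
A=\sum_k(AW_k)\sigma_k^{-1}(M_kA)=LSU=APA .
$$
The first nonzero entries of $c_k$ and $\rho_k$ stand at $i_k$ and $j_k$. So $L$ and $U$ are triangular with nonzero diagonal entries. The conditions of step (2) give $M_kAW_l=0$ for $k\ne l$, whence $PAP=P$. The degree bounds follow from those for $W_k$ and $M_k$.
$\square$

\section{Complexity}

\subsection{The degrees of the factors}

We now show that all three degree bounds of Theorem~\ref{alg} are asymptotically sharp.

\begin{theorem}\label{factors}
Let $R$ be a noncommutative algebra of Lie type with $g$ generators over a field of characteristic zero, and let $\varepsilon\in(0,1)$. There is a constant $C$ with the following property for all $n,d\ge1$. Take a generic matrix in $R^{n\times n}$ of degree at most $d$, and permute its rows and columns arbitrarily. In every LSU factorization of the result, $S$ is diagonal and invertible. Moreover, for $k<n$ and $k\le i\le n$ we have $S_{kk}^{-1}\in R$ and
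$$
\min\{\deg L_{ik},\ \deg U_{ki},\ \tfrac12\deg S_{kk}^{-1}\}\ge(g-\varepsilon)(k-C)d .
$$
\end{theorem}
{\bf Proof.}
Let $C$ be the larger of the constants that Theorem~\ref{kernel} gives for $R$ and for its opposite algebra. A generic matrix $A$ has degree $d$ and satisfies the following conditions, together with their counterparts for rows.

(a) All minors of $A^\circ$ are nonzero.

(b) Any $k<n$ columns of $A^\circ$ have two coprime minors of order $k$.

(c) Every $(k-1)\times k$ submatrix satisfies the conclusion of Theorem~\ref{kernel}.

Only (b) needs an explanation. We have $g\ge2$. Take the minors in rows $1,\dots,k$ and in rows $2,\dots,k+1$. They are coprime if their restrictions to $x_3=\dots=x_g=0$, as binary forms of degree $kd$, have a nonzero resultant. This resultant is a nonzero polynomial in the coefficients of $A$. Indeed, the matrix with $x_1^d$ on the diagonal, $x_2^d$ just below it and zeros elsewhere gives the minors $x_1^{kd}$ and $x_2^{kd}$.

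Conditions (a)--(c) are preserved by permutations. So it is enough to consider $A=LSU$. Let the subscript $[k]$ denote the leading $k\times k$ block. By (a) and Property~\ref{lead}, $A_{[k]}$ annihilates no nonzero vector of $R^k$, so it is invertible over $F$. Since $A_{[k]}=L_{[k]}S_{[k]}U_{[k]}$, every $S_{[k]}$ is invertible. Hence $S$ is diagonal and invertible.

Fix $k<n$. Let $A'$ consist of the first $k$ columns of $A$, and let $y\in F^k$ be the last column of $(S_{[k]}U_{[k]})^{-1}$. Then $A'y$ is column $k$ of $L$. By (b) and Theorem~\ref{denom}, $y\in R^k$. The first $k-1$ entries of $A'y$ are zero, so by (c) the vector $y$ satisfies (\ref{low}).

The first $k-1$ rows of $(A')^\circ$ annihilate $y^\circ$. By (a), no other row does, and the last coordinate of $y^\circ$ is nonzero. Therefore
$$
\deg L_{ik}=\deg y+d\quad(i\ge k),\qquad \deg y_k=\deg y .
$$
The same argument for rows gives the bound for $U_{ki}$. Finally, $S_{kk}U_{kk}y_k=1$. So $S_{kk}^{-1}=U_{kk}y_k$ lies in $R$ and has degree $\deg U_{kk}+\deg y$.
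$\square$

Theorem~\ref{main} follows. Its upper bound is contained in Theorem~\ref{alg}. Its lower bound is the case $k=n-1$ of Theorem~\ref{factors}, with $C+1$ in place of $C$.

\subsection{The size of the output}

In the dense representation, an entry of degree $D$ occupies $\binom{D+g}{g}$ coefficients. The $k$-th pivot contributes at most $2(n-k+1)$ nonzero entries to $L$ and $U$, and exactly this many for a generic matrix. Let $R$ be as in Theorem~\ref{main}. Summing the bounds of Theorems~\ref{alg} and~\ref{factors} over $k$, we find that the shortest dense factors $L,U$ of a generic matrix occupy
$$
(1+o(1))\,g^g\cdot\frac{2\,d^g\,n^{g+2}}{(g+2)!}
$$
coefficients as $n\to\infty$. For commuting variables the same count gives an upper bound without the factor $g^g$. For differential operators with polynomial coefficients in three variables, this factor is $6^6=46656$.

\section{Examples}

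Let $R=K\langle x,\partial\rangle$, $\partial x=x\partial+1$, be the first Weyl algebra in characteristic zero. Here $g=2$.

\subsection{An exactly extremal system}

Consider the system of degree one
\begin{equation}\label{ex}
\partial\,y_j=x\,y_{j+1},\qquad j=1,\dots,k-1 .
\end{equation}
For commuting $x$ and $\partial$ it would have a solution of degree $k-1$. We show that over $R$ the least degree is $2k-2$.

Give $x$ the weight $1$ and $\partial$ the weight $-1$. A solution splits into solutions that are homogeneous for this weight, so let $y_1\ne0$ have weight $\nu$. As an operator, $y_1$ sends $x^\lambda$ to $\varphi(\lambda)x^{\lambda+\nu}$, where $\varphi$ is a nonzero polynomial and $\deg y_1=2\deg\varphi+\nu$. Then $y_k$ sends $x^\lambda$ to
$$
\varphi(\lambda)\prod_{j=0}^{k-2}(\lambda+\nu-2j)\cdot x^{\lambda+\nu-2k+2}.
$$
Since $y_k$ preserves $K[x]$, the polynomial $\varphi$ vanishes at all integers $\lambda\ge0$ for which $\lambda+\nu$ is odd and less than $2k-2$. There are at least $(2k-2-\nu)/2$ of them. Hence $\deg y_1\ge2k-2$.

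On the other hand, $k\binom{D+2}{2}>(k-1)\binom{D+3}{2}$ for $D=2k-2$. So every $(k-1)\times k$ system of degree one has a nonzero solution of degree at most $2k-2$, and (\ref{ex}) is a worst case for each $k$.

\subsection{Factorization of a matrix of order three}

We apply the algorithm to the matrix
$$
A=\left[\begin{array}{ccc}\partial&-x&0\\ x&0&0\\ 0&\partial&0\end{array}\right].
$$

First step: the pivot is in position $(1,1)$. We take $W_1=(1,0,0)^T$, $M_1=(1,0,0)$ and $\sigma_1=\partial$.

Second step: the pivot is in position $(2,2)$. The identities $\partial x^2=x(x\partial+2)$ and $\partial^2x=(x\partial+2)\partial$ give
$$
W_2=(x^2,\ x\partial+2,\ 0)^T,\quad M_2=(-x\partial-2,\ \partial^2,\ 0),
$$
and $\sigma_2=\partial^2x^3$. The result is
$$
L=\left[\begin{array}{ccc}\partial&0&0\\ x&x^3&0\\ 0&x\partial^2+3\partial&1\end{array}\right],
$$
$$
S=\left[\begin{array}{ccc}\partial^{-1}&0&0\\ 0&(\partial^2x^3)^{-1}&0\\ 0&0&0\end{array}\right],
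$$
$$
U=\left[\begin{array}{ccc}\partial&-x&0\\ 0&x^2\partial+3x&0\\ 0&0&1\end{array}\right].
$$
Commutative minors of order two would have degree $2$, while the second column of $L$ has degree $3$. No LSU factorization does better. The first two columns of $A^\circ$ have the coprime minors $x^2$ and $\partial^2$. So, as in the proof of Theorem~\ref{factors}, the second column of $L$ has degree $\deg y+1$ for some nonzero solution $y\in R^2$ of (\ref{ex}) with $k=2$.

\section{Conclusion}

We have determined the asymptotic degree of LSU factors over noncommutative algebras of Lie type in characteristic zero. For matrices of order $n$ and degree $d$ in $g$ generators, three cases can be compared.

(1) The algebra is commutative. Degree $nd$ is sufficient \cite{LSU}.

(2) The algebra is noncommutative and the characteristic is zero. Degree $gnd$ is sufficient, and $(g-o(1))nd$ is necessary for a generic matrix. Our constant $C$ is large, and we have not determined the true order of the difference $gnd-\delta_R(n,d)$.

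(3) The algebra is noncommutative and the characteristic is positive. The upper bound remains valid, but the lower bound can fail. For example, in characteristic $2$ let $[x_2,x_1]=1$ and let the other generators be central. Then $1,x_1,x_2,x_1x_2$ is a basis of $R$ over the central subring $K[x_1^2,x_2^2,x_3,\dots,x_g]$. Each system in step (2) of the algorithm becomes a system of $4(k-1)$ equations in $4k$ unknowns over this subring, with coefficients of degree at most $d+2$. Cramer's rule then gives $\delta_R(n,d)\le4n(d+2)$, however large $g$ is.

\end{document}
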